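# STOCHASTIC APPROXIMATION WITHOUT STABILITY MONITORING: BOUNDED UPDATES AND LINEAR STATE DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION and ABSTRACT

In adaptive control and filtering, the parameter being adjusted is part of the loop which produces the data. As in Ljung [2], let the noise be the state of a linear system:

$$(1.1)\qquad X_{n+1}=\pi_G\big(X_n+a_n[h(X_n,\xi_n)+\psi_n]\big),\qquad X_n\in R^r,$$

$$(1.2)\qquad \xi_{n+1}=A(X_{n+1})\xi_n+B(X_{n+1})w_n,\qquad \xi_n\in R^d .$$

Here $\pi_G$ is the projection onto a compact convex set $G$. The function $h$ is bounded, as in sign and normalized algorithms, and may be discontinuous. Let $\rho(x)$ be the spectral radius of $A(x)$, and let $D=\{x\in G:\rho(x)<1\}$.

Kushner [1] handles discontinuous dynamics, constraints and state dependent noise by holding the parameter fixed and averaging over the resulting 'frozen' noise. This requires the frozen noise to settle down. Later averaging theories keep a hypothesis of that kind, or assume that the noise is tight [3]–[7]. One therefore 'monitors' the algorithm, by confining it to a compact part of $D$, or accepts a local conclusion [8]. But in a control problem $D$ depends on the unknown plant. Global results without monitoring, such as [9], [10], use algebraic identities special to one algorithm and a correctly structured model. In other loops the signals can 'burst' [11].

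This paper gives an ODE method in which $G$ may contain unstable parameters, and no boundedness or recurrence of $\{\xi_n\}$ is assumed. We take $a_n=cn^{-\gamma}$, $0<\gamma\le1$. The sequences $\{w_n\}$ and $\{\psi_n\}$ are i.i.d., with full support and all moments. The term $\psi_n$ can be an arbitrarily small dither. We also need a condition (A4) of controllability and observability type. The results are as follows.

(a) Let (A4) hold on all of $G$. Then, w.p.1, the limit dynamics involve just one new variable, $\ell_n=a_n\log(1+|\xi_n|)$, whatever the dimension $d$. While $\ell>0$, the parameter follows the average of $h$ over the *dominant modes* of $A(x)$, even after it has come back into $D$.

(b) These limit equations give a test for w.p.1 convergence together with stability of the loop. Conversely, if $D$ is not empty and $A(x)$ is nonsingular on a dense set, each of their attractors is approached with positive probability.

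(c) Suppose that the 'frozen equation,' which ignores $\ell$, is globally asymptotically stable at a point of $D$. Then the algorithm converges w.p.1 if $r=1$, or if the field points into $D$ along its boundary, or if $a_n=c/n$ with $c$ small. Some such restriction is necessary. In an example with $r=2$, the frozen equation is globally exponentially stable, but the noise explodes with positive probability for $a_n=1/n$ and for every $\gamma<1$.

Unbounded updates and least squares gains are not covered.

Several ideas have precedents. A scaled amplitude, with separate averages at infinity, appears for queues in Hunt and Kurtz [12]. The duration of a burst resembles the delay in Neishtadt's slow passage problems [13]. The lemma below uses the perturb-and-amplify scheme of Pemantle [14]. Theorem 2 does for the noise what the test of Borkar and Meyn [15] does for the iterates, and Theorem 3 adapts an argument of Benaïm [16].

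Section 2 derives the limit equations. Sections 3 and 4 prove (b) and (c), and Section 5 has two examples.

## 2. THE LIMIT EQUATIONS

**Assumptions.** The initial state is arbitrary and nonrandom, and $K$ is a constant which may vary from line to line. Let $C(x)$ be the cone of outward normals to $G$ at $x$. Call an eigenvalue of $A(x)$ *dominant* if its modulus is $\rho(x)$. Let $\Pi(x)$ be the spectral projection for the dominant eigenvalues, and put $\lambda(x)=\log\rho(x)$.

A1. *$a_n=cn^{-\gamma}$, with $c>0$ and $0<\gamma\le1$. The set $G$ is compact and convex, with nonempty interior. $A(\cdot)$ is continuously differentiable near $G$, and $B(\cdot)$ is continuous.*

A2. *$\{\psi_n\}$ and $\{w_n\}$ are independent i.i.d. sequences. Their laws have mean zero and all moments, and give positive mass to every nonempty open set.*

A3. *$h$ is bounded and measurable. For $x\in D$, let $\xi(x)=\sum_{i\ge1}A(x)^{i-1}B(x)w_i$. Then $h(\cdot,\cdot)$ is continuous at $(x,\xi(x))$ w.p.1. Write $\bar h(x)=Eh(x,\xi(x))$.*

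A4. *There is a set $G_0$, open in $G$ and containing $G-D$, such that at each $x\in G_0$:*

*(i) $\rho(x)>0$;*

*(ii) $g^*B(x)\ne0$ for some left eigenvector $g$ with a dominant eigenvalue;*

*(iii) for each (complex) eigenvector $f$ with a non-dominant eigenvalue, $\Pi(x)A_{x_i}(x)f\neq0$ for some $i$.*

Remark. Let $x$ be a matrix of feedback gains, $A(x)=A_0+B_0xC_0$ and $B=B_0$. If $(A_0,B_0,C_0)$ is controllable and observable, then so is the closed loop. Thus $g^*B_0\ne0$ and $C_0f\ne0$, and (ii) and (iii) hold everywhere. Condition (iii) rules out uncoupled subsystems, each of which would have its own amplitude.

**The average during a burst.** For $x\in G_0$ and $k\ge1$, consider

$$(2.1)\qquad \frac1k\sum_{j=0}^{k-1}h(x_j,z_j),\qquad z_{j+1}=A(x_{j+1})z_j+B(x_{j+1})v_j .$$

Let $H_k(x)$ be the convex hull of all limits of (2.1) as

$$x_j\to x,\qquad |z_0|\to\infty,\qquad v_j/|z_0|\to0,\qquad (I-\Pi(x))z_0/|z_0|\to0 .$$

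Set $H(x)=\bigcap_kH_k(x)$. Since $A(x)$ is invertible on the range of $\Pi(x)$, we have $H_{km}\subset H_k$. So $H(x)$ is nonempty, compact and convex. As $y\to x$, unit vectors in the range of $\Pi(y)$ accumulate only in the range of $\Pi(x)$. Hence $H$ has a closed graph over $G_0$. In the examples, $H(x)$ is a single point wherever it is needed.

Let $\kappa=1/c$ if $\gamma=1$, and $\kappa=0$ otherwise. The limit equations, for an absolutely continuous path in $G\times[0,\infty)$ and almost all $t$, are

$$(2.2)\qquad\begin{aligned}&\dot x\in H(x)-C(x),&&\dot\ell=\lambda(x)-\kappa\ell,&&\text{if }\ell>0\text{ or }x\notin D,\\ &\dot x\in\bar h(x)-C(x),&&\dot\ell=0,&&\text{if }\ell=0\text{ and }x\in D.\end{aligned}$$

The first inclusion by itself is the *burst equation*

$$(2.3)\qquad \dot x\in H(x)-C(x).$$

Along any solution the normal term is orthogonal to $\dot x$ almost everywhere, so both are bounded by $\sup|h|$. We will use the closure theorem [17, Section 1.4]: for a bounded convex valued map with closed graph, a uniform limit of uniformly Lipschitz paths whose positions and velocities approach the graph is a solution of the inclusion.

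Define

$$t_n=\sum_{j<n}a_j,\qquad \eta_n=1+|\psi_n|+|w_n|,\qquad L_n=\log(1+|\xi_n|),\qquad \ell_n=a_nL_n .$$

Let $X^n(t)=X_j$ and $\ell^n(t)=\ell_j$ when $t_j\le t_n+t<t_{j+1}$.

**Theorem 1.** Assume (A1)–(A4). W.p.1, every subsequence of $\{X^n(\cdot)\}$ has a further subsequence which converges, uniformly on compact sets, to a Lipschitz path $x(\cdot)$ on $(-\infty,\infty)$. Let $I$ be an open interval on which $x(t)\in G_0$. Along a further subsequence, uniformly on compact subsets of $I$, one of the following holds:

(i) $\ell^n(\cdot)\to\ell(\cdot)$, and $(x(\cdot),\ell(\cdot))$ solves (2.2) on $I$;

(ii) $\ell^n(\cdot)\to\infty$, and $x(\cdot)$ solves (2.3) on $I$.

If the limit of $\ell^n(\cdot)$ is positive or infinite on $[s,t]\subset I$, then the corresponding increments $L_{j+1}-L_j$ are bounded, and

$$(2.4)\qquad \sum_{s\le t_j-t_n<t}a_j(L_{j+1}-L_j)\to\int_s^t\lambda(x(u))\,du .$$

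We call the paths $x(\cdot)$ *limit paths*.

Remark. The difficulty is that, during a burst, $w_n$ is exponentially small relative to $\xi_n$. It cannot promptly move the state out of a mode which has ceased to be dominant. Also, a discontinuous $h$ might act as a feedback which holds the state there. The next lemma shows that the fluctuations of $X_n$, although only of order $a_n$, select the dominant modes in a negligible time.

For $x_0\in G_0$, choose a circle about the origin with the dominant eigenvalues of $A(x_0)$ outside and the others inside. For $x$ near $x_0$, let $P(x)$ be the spectral projection for the eigenvalues outside this circle. It is continuously differentiable and commutes with $A(x)$.

**Lemma.** There are a neighborhood $U$ of $x_0$ and a $K$ with the following property. Put $a=a_n$ and $N=\lceil a^{-1/2}\rceil$. Exclude an event whose probability given the past is $O(n^{-q})$ for every $q$, uniformly in $(X_n,\xi_n)$. Let $X_n\in U$ and $n+N\le m\le n+2N$. If either $\rho(x_0)>1$, or $|\xi_j|\ge a^{-2}$ for $n\le j\le m$, then

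$$(2.5)\qquad |\xi_m|\ge\frac1{Ka},\qquad |\xi_m-P(X_m)\xi_m|\le Ka^{3/4}|\xi_m| .$$

*Proof.* By (A2), we can suppose that $\eta_j\le a^{-1/4}$ for $n\le j\le n+2N$. Since $|X_{j+1}-X_j|\le Ka\eta_j$, these $X_j$ are within $O(a^{1/4})$ of $X_n$. Also $a/2\le a_j\le a$ for large $n$.

Choose $0<\rho_2<\rho_1<\rho(x_0)$, with $\rho_2>1$ if $\rho(x_0)>1$, and a norm on $R^d$, such that for $x$ near $x_0$,

$$|A(x)e|\ge\rho_1|e|\ \text{ if }P(x)e=e,\qquad |A(x)f|\le\rho_2|f|\ \text{ if }P(x)f=0 .$$

Put $e_j=P(X_j)\xi_j$, $f_j=\xi_j-e_j$, $s_j=1+a|\xi_j|$ and $R_j=|e_j|/s_j$. Then

$$(2.6)\qquad e_{j+1}=A(X_{j+1})\big\{e_j+[P(X_{j+1})-P(X_j)]\xi_j\big\}+P(X_{j+1})B(X_{j+1})w_j ,$$

and the vector in braces is in the range of $P(X_{j+1})$. This, and the like formula for $f_{j+1}$, give

$$(2.7)\qquad |e_{j+1}|\ge\rho_1|e_j|-K\eta_js_j,\qquad |f_{j+1}|\le\rho_2|f_j|+K\eta_js_j .$$

*Amplification.* We have $s_{j+1}\le1+\rho_2a|\xi_j|+Ka|e_j|+o(s_j)$. By hypothesis, either $\rho_2>1$ or $s_j\ge1/(Ka)$. In both cases

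$$s_{j+1}\le[\rho_2+KaR_j+o(1)]s_j .$$

Also $aR_j\le K$ always. Hence there are $\vartheta>1$ and $0<\delta'<\delta$ such that

$$(2.8)\qquad R_{j+1}\ge\vartheta R_j-K\eta_j\ \text{ if }R_j\le\delta/a,\qquad R_{j+1}\ge\delta'/a\ \text{ if }R_j>\delta/a .$$

Choose $M$ so that $K\sum_{i\ge0}\vartheta^{-i-1}\eta_{j+i}\le M/2$ with probability at least $1/2$. If this occurs and $R_j\ge M$, then $R_{j+i}\ge\vartheta^iM/2$ until the level $\delta/a$ is exceeded. That takes at most $K\log(1/a)$ steps.

*Perturbation.* We claim that there is a $p>0$ such that, for large $n$ and from any state with $R_j<M$, the level $M$ is reached within $d$ steps with probability at least $p$. Below, $M_1$ is a large constant chosen after $M$.

First let $a|\xi_j|\le1$. By (A4)(ii), there is a $w^0$ with $|P(x)B(x)w^0|\ge1$ near $x_0$. If $|\psi_j|\le1$ and $|w_j-M_1w^0|\le1$, then (2.6) gives $|e_{j+1}|\ge M_1-KM-K$, while $s_{j+1}\le K$. This proves the claim in that case.

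Now let $b=a|\xi_j|>1$, and put $u=\xi_j/|\xi_j|$. Then $|P(X_j)u|\le2Ma$. Write $P_v$ for the derivative of $P$ in the direction $v$. We first show that there is a $c_0>0$, and that there are $i<d$ and $y\in G$ (depending on the state), such that

$$(2.9)\qquad |P_{y-X_j}(X_j)A(X_j)^iu|\ge c_0 .$$

By compactness, it suffices to show that at $x_0$ no unit vector in the kernel of $P$ is annihilated by all these matrices. The set $G-x_0$ spans $R^r$. So, by the Cayley–Hamilton theorem, the vectors of the kernel which are so annihilated form an $A$-invariant subspace, on which each $P_{x_l}$ vanishes. If it is not zero, its complexification contains an eigenvector $f$ with a non-dominant eigenvalue $\mu$. Differentiating $AP=PA$ gives

$$PA_{x_l}f=(A-\mu)P_{x_l}f=0\qquad\text{for all }l,$$

contrary to (A4)(iii). Thus (2.9) holds if $U$ is small and $n$ is large.

Require the $\psi$'s and $w$'s to have norm at most 1 in steps $j,\dots,j+i$, except that

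$$|h(X_{j+i},\xi_{j+i})+\psi_{j+i}-M_1(y-X_{j+i})|\le1 .$$

By (A2), this has probability at least some $p>0$. Since $G$ is convex and $\pi_G$ is nonexpansive,

$$X_{j+i+1}-X_{j+i}=a_{j+i}[M_1(y-X_{j+i})+O(1)].$$

Also $\xi_{j+i}=|\xi_j|[A(X_j)^iu+o(1)]$, and $s_{j+i}$ and $s_{j+i+1}$ are at most $Kb$. If $R_{j+i}<M$, then (2.6) and (2.9) give $R_{j+i+1}\ge c_0M_1/K-KM-K$. This exceeds $M$ for large $M_1$, and the claim follows.

*Conclusion.* Divide the first $N/2$ steps into stretches of length $d+K\log(1/a)$. In each, with conditional probability at least $p/2$, either one of our suppositions on $\eta_j$ and $|\xi_j|$ fails, or $R_j$ exceeds $\delta/a$. The probability that this never happens is smaller than any power of $1/n$.

Once $R_j>\delta/a$, (2.8) keeps $R_j\ge\delta'/a$ up to time $m$. Then $|e_j|\ge\delta'/a$, $|f_j|\le K|e_j|$ and $\eta_js_j\le Ka^{3/4}|e_j|$. By (2.7),

$$\frac{|f_{j+1}|}{|e_{j+1}|}\le\Big(\frac{\rho_2}{\rho_1}+o(1)\Big)\frac{|f_j|}{|e_j|}+Ka^{3/4}.$$

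At least $N/2$ steps remain, so (2.5) holds. Q.E.D.

*Proof of Theorem 1.*

*Part 1. The null set.* Divide $G_0$ into classes according to the rank of $\Pi(x)$ and to whether $\rho(x)>1$. Cover each class by countably many neighborhoods $U$ of the Lemma, with centers in that class. If $x$ is in the class and in $U$, then $P(x)=\Pi(x)$, because the ranks agree. List all these neighborhoods as $U_1,U_2,\dots$.

Let $\phi_1,\phi_2,\dots$ be functions of finitely many consecutive noise values. The list consists of $\eta$, the components of $\psi$, and, for each $k$, a countable family of bounded continuous functions of $k$ consecutive $w$'s which determines weak convergence. Write $\phi_i^j$ for the value on the block starting at $j$.

Call $n$ *good* if $\eta_n\le a_n^{-1/4}$ and if, for all $i\le i(n)$, the event excluded in the Lemma for $U_i$ does not occur and

$$(2.10)\qquad\Big|\sum_{j=n}^ma_j(\phi_i^j-E\phi_i^j)\Big|\le a_n^{1/4}\quad\text{whenever }t_m\le t_n+1 .$$

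The sum splits into finitely many sums of independent terms. By the Burkholder and Doob inequalities, its maximum is $O(a_n^{1/2})$ in each $L^q$. So, if $i(n)\to\infty$ slowly enough, then for large $n$

$$(2.11)\qquad P\{n\text{ is not good}\mid X_j,\xi_j,\ j\le n\}\le n^{-2}.$$

W.p.1, all large $n$ are good. The rest of the proof uses only that the indices in the time interval considered are good. It remains valid if each shifted process is taken from a different sample path.

*Part 2. The parameter.* The bound $|X_{j+1}-X_j|\le Ka_j\eta_j$ and (2.10) give the convergent subsequence. We can also suppose that the sums $\sum a_jh(X_j,\xi_j)$ converge to the integrals of a bounded function $v(\cdot)$. For $y\in G$,

$$|X_{j+1}-y|^2\le|X_j-y|^2+2a_j(X_j-y)'[h(X_j,\xi_j)+\psi_j]+Ka_j^2\eta_j^2 .$$

Sum over an interval. The last term contributes $o(1)$. So does the term in $\psi_j$, by (2.10) and a step function approximation of $x(\cdot)$. Passing to the limit and differentiating gives $(x-y)'(\dot x-v)\le0$ for all $y\in G$. Thus $\dot x\in v-C(x)$ almost everywhere.

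*Part 3. The amplitude.* We always have

$$(2.12)\qquad L_{j+1}-L_j\le K\eta_j,$$

$$(2.13)\qquad \ell_{j+1}-\ell_j=a_{j+1}(L_{j+1}-L_j)-(\kappa+o(1))a_j\ell_j,$$

where the coefficient $\kappa+o(1)$ is positive.

Fix $t\in I$, $x=x(t)$ and $\varepsilon'>0$, and consider the $j$ with $t_j-t_n$ near $t$. If $\ell_j\ge\varepsilon'$, then by (2.12) the noise was exponentially large during the preceding $O(a_j^{-1/2})$ steps. So (2.5) holds at these $j$. If $\rho(x)>1$, it holds whatever the value of $\ell_j$.

Given $\varepsilon>0$, choose a norm in which $\log(|A(x)z|/|z|)$ is within $\varepsilon$ of $\lambda(x)$ on the range of $\Pi(x)$. In this norm, (2.5) gives

$$|L_{j+1}-L_j-\lambda(x)|\le2\varepsilon$$

for the above $j$, if $n$ is large and $t_j-t_n$ is close enough to $t$. A change of norm alters $L_j$ by $O(1)$. Summation by parts shows that this has no effect on the limit in (2.4). Hence (2.4) holds.

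On a compact part of $I$, the steps of $\ell_j$ above any level $\varepsilon'$ are therefore at most $Ka_j(1+\ell_j)$ in size, with $K$ independent of $\varepsilon'$. Upward steps are always $o(1)$. So, along a subsequence, $\ell^n(\cdot)$ tends to infinity or to a locally Lipschitz $\ell(\cdot)$. In the latter case, (2.13) gives $\dot\ell=\lambda-\kappa\ell$ on the open set where $\ell>0$ or $\rho>1$. Elsewhere $\ell=0$, so $\dot\ell=0$ almost everywhere. This is the equation for $\ell$ in (2.2).

*Part 4. The drift.* Let $t$ be a Lebesgue point of $v(\cdot)$, and $x=x(t)$. A 'mean' will be an average with weights $a_j$ over $t\le t_j-t_n<t+\tau$, where first $n\to\infty$ and then $\tau\to0$. The mean of $h(X_j,\xi_j)$ is $v(t)$. For each $k$, so is the mean of

$$h_j^k=\frac1k\sum_{i<k}h(X_{j+i},\xi_{j+i}).$$

*Case (a): $\lim\ell^n(t)>0$, or $\rho(x)>1$.* By (2.5) and the definition of $H_k$, each $h_j^k$ is as close as we wish to $H_k(x)$. Thus $v(t)\in H(x)$.

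*Case (b): $\ell^n(t)\to0$ and $x\in D$.* This case does not use (A4). In a suitable norm, $|\xi_{j+1}|\le\bar\rho|\xi_j|+K\eta_j$ with $\bar\rho<1$. The initial value is $\exp o(1/a_n)$, so its effect dies out in a time $o(1)$. After that the mean of $|\xi_j|$ is bounded. Hence the mean of

$$\Big|\xi_{j+k}-\sum_{i<k}A(x)^{k-1-i}B(x)w_{j+i}\Big|$$

is at most $K\bar\rho^k$. By (2.10), and since $k$ is arbitrary, the weighted empirical law of $(X_j,\xi_j)$ tends weakly to the law of $(x,\xi(x))$. By (A3), $v(t)=\bar h(x)$.

*Case (c): $\ell^n(t)\to0$ and $\rho(x)=1$.* We show that $\xi_j$ is usually large and nearly dominant.

Use (2.7) with $x_0=x$, and take $\rho_2<\bar\rho<\rho_1<1$. For fixed $\varepsilon>0$ and large $j$, the quantity $\Delta_j=(|f_j|-\varepsilon|e_j|)^+$ satisfies

$$\Delta_{j+1}\le\bar\rho\Delta_j+K\eta_j .$$

As in Case (b), the mean of $\Delta_j$ is bounded once an initial time $o(1)$ is omitted.

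Let $g$ be the unit left eigenvector of (A4)(ii), with eigenvalue $\mu$, $|\mu|=1$. For a block of $m$ steps starting at $j$, put

$$S_i=\sum_{l<i}\mu^{-l-1}g^*B(x)w_{j+l}.$$

Fix $M$. Suppose that the $w$'s in the block are below a given bound and the parameter is close enough to $x$. Comparison with the recursion frozen at $x$ then shows that

$$|\xi_{j+i}|\le M\ \text{ and }\ |\xi_{j+i'}|\le M\quad\text{imply}\quad|S_i-S_{i'}|\le2M+1 .$$

So the square of the fraction of the block on which $|\xi|\le M$ is at most the fraction of pairs $(i,i')$ satisfying the last inequality. The latter fraction is an upper semicontinuous function of the $w$'s alone. Its expectation tends to zero as $m\to\infty$, by the Berry–Esseen bound for the real or imaginary part of $S_i-S_{i'}$. Choose $m$, then the bound on the $w$'s, and then $\tau$. By (2.10), the mean of $I\{|\xi_j|\le M\}$ is zero for each $M$.

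Thus, for large $M$ and all but a small proportion of the $j$, we have $|\xi_j|>M$, $\Delta_j\le\sqrt M$, and $|w_{j+i}|\le\sqrt M$ for $i<k$. For these $j$ and small $\varepsilon$, $h_j^k$ is close to $H_k(x)$. Hence $v(t)\in H(x)$. Q.E.D.

## 3. w.p.1 CONVERGENCE, AND A CONVERSE

We first record a fact about slowly varying systems. On the compact set $\{\rho\le1-\varepsilon\}$, some fixed power of $A(x)$ has norm at most $1/4$. Also $X_{j+1}-X_j\to0$ w.p.1. So there are $K$ and $\bar\rho<1$, depending only on $\varepsilon$, $A$ and $B$, such that for large $j$

$$(3.1)\qquad|\xi_n|\le K\bar\rho^{\,n-j}|\xi_j|+K\sum_{i=j}^{n-1}\bar\rho^{\,n-i}\eta_i,\qquad\text{if }\rho(X_i)\le1-\varepsilon\text{ for }j\le i\le n .$$

In particular, w.p.1 on the set where $\limsup\rho(X_n)<1$, we have $\ell_n\to0$ and

$$(3.2)\qquad\sup_n\frac1n\sum_{j\le n}|\xi_j|^2<\infty .$$

**Theorem 2.** Assume (A1)–(A4) with $G_0=G$. Suppose that $\gamma=1$, or that for some $T$ every solution of (2.3) satisfies

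$$(3.3)\qquad\int_0^T\lambda(x(t))\,dt<0 .$$

Then w.p.1 $\{\ell_n\}$ is bounded, and each limit point of $\{(X_n,\ell_n)\}$ lies on a bounded solution of (2.2) defined on $(-\infty,\infty)$. If the only such solution is a constant $(\theta,0)$ with $\theta\in D$, then $X_n\to\theta$ and (3.2) holds, w.p.1.

Remark. Condition (3.3) holds if there is a continuously differentiable $V$ with $V_x'(x)v+\lambda(x)\le-\varepsilon$ for all $v\in H(x)-C(x)$. Then $V(X_n)+a_n\log(1+|\xi_n|)$ takes the place of the perturbed Liapunov function of [1].

*Proof.* If $\gamma=1$, boundedness follows from (2.12) and the law of large numbers.

Let $\gamma<1$. The solutions of (2.3) on $[0,T]$ form a compact set, so the integral in (3.3) is at most some $-2\varepsilon<0$. Put $\bar\ell=T\max|\lambda|+1$. For large $n$,

$$\ell_n\ge\bar\ell\quad\text{implies}\quad\ell^n(T)\le\ell_n-\varepsilon .$$

Indeed, along a sequence of exceptions the limit amplitude would be positive or infinite on $[0,T]$. Then (2.3), (2.4) and (2.13) would give a contradiction. By (2.12), the amplitude rises by a bounded amount in time $T$. Hence $\{\ell_n\}$ is bounded. The other assertions follow from Theorem 1 and (3.1). Q.E.D.

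Call a compact set $S$ an *attractor* if all solutions starting in some neighborhood of $S$ converge to $S$, uniformly.

**Theorem 3.** Assume (A1)–(A4) with $G_0=G$. Let $D$ be nonempty, and let $A(x)$ be nonsingular on a dense subset of $G$.

(a) If $S$ is an attractor of (2.2), then $(X_n,\ell_n)\to S$ with positive probability.

(b) Let $\gamma<1$, and let $S$ be an attractor of (2.3). Suppose that, for some $T_0$, each solution starting in $S$ has $\int_0^{T_0}\lambda(x(t))\,dt>0$. Then, with positive probability, $X_n\to S$ and $\liminf n^{-1}\log|\xi_n|>0$.

*Proof.* Let $W$ be a compact neighborhood of $S$ from which the convergence is uniform. Choose $T$ so that at time $T$ all solutions from $W$ are in one compact subset of the relative interior of $W$.

In case (b), compactness shows that the inequality in the hypothesis holds with a uniform margin for solutions starting near $S$. So we can also arrange that $\int_0^T\lambda\,dt\ge2$ for all solutions from $W$. In that case, replace $W$ by $W\times[\bar\ell,\infty)$, where $\bar\ell=T\max|\lambda|+1$.

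Pick a point $(x^0,\ell^0)$ interior to $W$, with $\ell^0>0$ and $A(x^0)$ nonsingular. For each large $n$, the pair $(X_n,\ell_n)$ is arbitrarily close to this point with positive probability. To see this, note that by (A2) the $\psi_j$ can hold the parameter near a point of $D$ up to time $n-1$, while $|w_j|\le1$. This keeps $\xi_{n-1}$ bounded. Since $B(x^0)\neq0$, the pair $(\psi_{n-1},w_{n-1})$ can then produce the desired values. By (2.11), all $j\ge n$ are then good with conditional probability at least $1/2$.

On this event, and for large $n$, a process which is in $W$ at time $t_n+iT$ is again in $W$ at time $t_n+(i+1)T$. Otherwise there would be a sequence of exceptional segments, with $n\to\infty$, to which Parts 2–4 of the proof of Theorem 1 apply. When $i=0$ the limit has no jump at the left endpoint, because $|L_{j+1}-L_j|\le K\eta_j$ while $X_j$ is near $x^0$.

In case (a), the limit solves (2.2) and starts in $W$, which contradicts the choice of $T$. In case (b), the limit amplitude stays positive, so the limit parameter solves (2.3) and ends inside the chosen neighborhood. The gains on the segment are all $(1+o(1))a$ for one value $a$. By (2.4), $L_j$ rises by at least $1/a$, in about $T/a$ steps. So $\ell_j$ ends above $\bar\ell$, again a contradiction. This estimate also gives $\liminf L_j/j\ge1/T$.

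Finally, each limit on $(-\infty,\infty)$ visits the chosen neighborhood of $S$ at arbitrarily early times. By the uniform attraction it lies in $S$. Q.E.D.

## 4. THE FROZEN EQUATION

The simplest way to continue the usual ODE beyond $D$ is to ignore the amplitude. This gives

$$(4.1)\qquad\dot x\in F(x)-C(x),\qquad F(x)=\{\bar h(x)\}\ \text{ on }D,\qquad F(x)=H(x)\ \text{ on }G-D .$$

The map $F$ has a closed graph. By (A3), $\bar h$ is continuous on $D$. Next let $\rho(x)=1$. In Case (c) of the proof of Theorem 1, the smallness of $\tau$ served only to keep the parameter near $x$. So that argument applies to the noise with the parameter held at a nearby $y\in D$, for which the mean is $\bar h(y)$ by Case (b). Thus all limits of $\bar h(y)$, as $y\to x$, lie in $H(x)$.

**Theorem 4.** Assume (A1)–(A4). Suppose that the only solution of (4.1) on $(-\infty,\infty)$ is a constant $\theta\in D$; that is, $\theta$ is globally asymptotically stable. Then $X_n\to\theta$ and (3.2) holds, w.p.1, in each of the following cases.

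(i) $r=1$.

(ii) For each $x$ with $\rho(x)=1$ there is a vector $\nu$ such that $\nu'v<0$ for all $v\in H(x)-C(x)$, and $\nu'(y-x)\le o(|y-x|)$ for $y\in D$.

(iii) $a_n=c/n$ and $c\le c_0$, where $c_0>0$ depends on the system.

*Proof.* It suffices to show that all limit points of $\{X_n\}$ are in $D$. For then $\ell_n\to0$ and (3.2) holds. By Case (b) of the proof of Theorem 1, each limit path solves (4.1), and so equals $\theta$.

Theorem 1 and the closed graphs have the following consequence. If $x_0\notin D$, then almost all velocities of a limit path near $x_0$ are close to the set $H(x_0)-C(x_0)$.

(i) Let $x_0\notin D$ be a limit point. The closed interval $H(x_0)-C(x_0)$ does not contain zero, since the constant $x_0$ does not solve (4.1). Say that its elements are positive. Then there are $\varepsilon,\delta>0$ such that all limit paths have $\dot x\ge\varepsilon$ within $2\delta$ of $x_0$. The limit path through $x_0$ reaches $x_0+2\delta$, which is therefore also a limit point. So $X_n$ goes infinitely often from near $x_0+2\delta$ down to $x_0+\delta$. Shifting to the ends of these passages gives a limit path with $x(0)=x_0+\delta$ and $x(t)\ge x(0)$ for small negative $t$. This contradicts $\dot x\ge\varepsilon$.

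(ii) Let a limit path have $x(0)\notin D$. It cannot stay in $G-D$ for all $t\le0$, since a limit of its shifts would then solve (4.1) in $G-D$ on the whole line. So there is a time $s$ with $\rho(x(s))=1$ and $x(t)\in D$ just before $s$. Take the $\nu$ belonging to $x(s)$. Near $s$ we have $\nu'\dot x\le-\varepsilon$. Hence, for $t<s$ close to $s$,

$$\nu'(x(t)-x(s))\ge\varepsilon(s-t)\ge\varepsilon|x(t)-x(s)|/K,$$

which contradicts the hypothesis.

(iii) Take $\varepsilon$ so small that $\{\rho\ge1-2\varepsilon\}\subset G_0$. Let $F_\varepsilon=F\cup H$ on this set, and $F_\varepsilon=F$ elsewhere. By the closure theorem, limits as $\varepsilon\to0$ of solutions of

$$(4.2)\qquad\dot x\in F_\varepsilon(x)-C(x)$$

solve (4.1). So we can fix $\varepsilon$ such that all solutions of (4.2) on the whole line stay in a small neighborhood of $\theta$, inside $D$. It remains to show that the limit paths solve (4.2) when $c$ is small.

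By (2.12), $L_j\le K_0j$ for large $j$, where $K_0$ is nonrandom and independent of $c$. With the $\bar\rho$ of (3.1), choose $q$ so that $\bar\rho^{\,q-1}e^{K_0}<1$. If $\rho(X_i)\le1-\varepsilon$ for $n/q\le i\le n$, then (3.1) gives $\ell_n=o(1)$. This range of indices takes the time $c\log q+o(1)$, in which a limit path moves at most $c\log q\,\sup|h|$.

So, for small $c$, the inequality $\rho(x(t))<1-2\varepsilon$ implies that $\ell^n(t)\to0$, and the drift at almost all such $t$ is $\bar h(x(t))$. At all other times $x(t)\in G_0$, and Theorem 1 puts the drift in $F\cup H$. Thus (4.2) holds. Q.E.D.

## 5. EXAMPLES

**5a. Example 1. A sign regulator with unmodelled dynamics.** The unknown plant is

$$y_{n+1}=\alpha_1y_n+\alpha_2y_{n-1}+\alpha_3y_{n-2}+u_n+w_n,$$

with $\alpha_3\ne0$ and Gaussian $w_n$. The regulator treats the plant as if it were of first order. It uses $u_n=-X_{n+1}y_n$, and tunes the gain by (1.1) with $h=\operatorname{sgn}(y_ny_{n-1})$. Let $\theta=\alpha_1+\alpha_2\alpha_3$ be interior to the interval $G$, which can be arbitrarily large.

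*If $|\alpha_2|<1$ and $|\alpha_3|<1$, then $X_n\to\theta$ and (3.2) holds, w.p.1, for all the gains of (A1).* If either inequality fails, $\bar h$ has no zero in $D$. So this regulator converges without monitoring whenever $\bar h$ has a zero in $D$.

To prove this, take $\xi_n=(y_n,y_{n-1},y_{n-2})$ and $s=\alpha_1-x$. Then $A(x)$ is the companion matrix of

$$z^3-sz^2-\alpha_2z-\alpha_3 .$$

It is nonsingular, and (A4) holds with $G_0=G$ by the remark after (A4). The Schur–Cohn test shows that $\theta\in D$ exactly when $|\alpha_2|<1$ and $|\alpha_3|<1$.

On $D$ we have $\bar h=(2/\pi)\arcsin r_1$, where $r_1$ is the correlation of successive outputs. The Yule–Walker equations give

$$(1-\alpha_2-\alpha_3s-\alpha_3^2)\,r_1=\theta-x .$$

So $\bar h$ can vanish only at $\theta$. Now let $\theta\in D$. At $\theta$ the factor in parentheses is $(1-\alpha_2)(1-\alpha_3^2)>0$. Thus $\bar h$ has the sign of $\theta-x$ near $\theta$.

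Next let $\rho(x)\ge1$. The product of the roots is $\alpha_3$, so at most two are dominant. They cannot be $\pm\rho$ or $\pm i\rho$, for then $|\alpha_2|=\rho^2\ge1$. Hence the dominant roots are $\rho e^{\pm i\omega}$ for a single $\omega\in[0,\pi]$, and $\omega\ne\pi/2$. A double real root is allowed.

An output made of these modes changes sign $k\omega/\pi+O(1)$ times in $k$ steps. The same is true after a small perturbation, since each of its zeros lies between values of opposite sign. Therefore

$$H(x)=\{1-2\omega/\pi\},\qquad 1-2\omega/\pi\ne0 .$$

So $F$ is single valued. Having a closed graph, it is continuous. It vanishes only at $\theta$, and thus has the sign of $\theta-x$ throughout $G$. Theorem 4(i) applies.

**5b. Example 2. The frozen equation can give the wrong answer.** Let $G$ be the disc $|x|\le2$ in $R^2$, and let $J$ be the rotation by a right angle. Take scalar noise, Gaussian $w_n$ and $\psi_n$, $B=1$, and

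$$A(x)=\exp(4x_2^2-1),\qquad h(x,\xi)=Jx+\big(1-|x|^2-M\,I\{|\xi|\le1\}\big)x .$$

Then (A1)–(A4) hold with $G_0=G$, and $D$ is the part of $G$ where $|x_2|<1/2$. Put $p(x)=P\{|\xi(x)|\le1\}$ on $D$, and $p(x)=0$ elsewhere. For *every* frozen $x$, stable or not, the time average of $h$ exists and equals

$$F(x)=Jx+\big(1-|x|^2-Mp(x)\big)x .$$

A nonzero solution of (4.1) turns at unit angular speed, and $(\log|x|)^{\cdot}\le1-Mp(x)$. In each revolution it spends at least a fixed time in the strip $|x_2|\le1/4$, where $p$ is bounded away from zero. Fix $M$ so large that $\log|x|$ falls by at least 1 per revolution. Then (4.1) is globally exponentially stable at $0\in D$. By Theorem 4(iii), $X_n\to0$ w.p.1 if $a_n=c/n$ and $c$ is small.

The burst equation, however, has the field $H(x)=Jx+(1-|x|^2)x$, for which the unit circle is an attractor. At the angle $\varphi$ on the circle, $\lambda=1-2\cos2\varphi$. This has a positive mean, so Theorem 3(b) applies for every $\gamma<1$.

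Let $\gamma=1$. On the circle, the equation $\dot\ell=\lambda-\kappa\ell$ has the periodic solution

$$\ell^*(\varphi)=c-\frac{2(\kappa\cos2\varphi+2\sin2\varphi)}{\kappa^2+4},\qquad\kappa=1/c .$$

It is everywhere positive exactly when $c>\sqrt3/2$. While $\ell>0$,

$$\frac{d}{dt}\big(\ell-\ell^*(\varphi)\big)=-\kappa\big(\ell-\ell^*(\varphi)\big)+O\big(\big||x|-1\big|\big).$$

So, for $c>\sqrt3/2$, the graph of $\ell^*$ over the circle is an attractor of (2.2), and Theorem 3(a) applies.

Thus, if $\gamma<1$, or if $\gamma=1$ and $c>\sqrt3/2$, then with positive probability $|X_n|\to1$ and $|\xi_n|$ grows exponentially. The parameter passes through $D$ twice in each revolution, but it always leaves before the noise has settled down.
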